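# From √h to Doubly Exponential Accuracy: Learning Stochastic LQR from Exact Samples with Resets and Retuned Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Capone, Hirche and Pan bounded by $O(h)$ the error that Euler–Maruyama sums of period $h$ cause in adaptive dynamic programming for stochastic linear quadratic regulation (LQR). We ask how accurately any method can find the Riccati solution. Our learner observes the state and the input noise exactly at $T/h$ sampling instants. At each instant it may reset the state and change a bounded feedback gain and a constant exploration input. For almost every fully actuated system with purely state-dependent noise, the local minimax error falls into one of four regimes. It has order $\sqrt h$ for scalar systems, and it lies between two powers of $h$ when there are several noise sources. With one source and at least two states it is $\exp(-\exp\Theta(1/h))$, except for planar systems whose noise matrix has non-real eigenvalues, where it is $\exp(-\Theta(h^{-1}\log h^{-1}))$. Exponential accuracy is also attainable for almost every stabilizable system with at least two inputs, no more inputs than states, and one noise source of either type.

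## 1 Introduction

Adaptive dynamic programming (ADP) learns the optimal controller of a linear system with multiplicative noise from integrals of measured signals (Bian et al., 2016). A sensor delivers only samples, so these integrals must be approximated. Cao et al. (2024) viewed the resulting policy iteration as an inexact Newton method. They bounded the limiting error in the Riccati solution $P^*$ by $O(h)$, where $h$ is the sampling period. Their analysis uses exact expectations of the data and a contraction assumption.

The discretization bias can be reduced. Higher-order quadrature does so for deterministic systems (Cao and Pan, 2024), and the bias vanishes for certain LQR problems (Zhu et al., 2025). With a finite number $N$ of noisy samples, however, the rates we know of are polynomial. Yao and Zhu (2026) obtain gain error $N^{-1/3}$ under additive noise. Coppens and Patrinos (2022) identify discrete-time systems with multiplicative noise at rate $N^{-1/2}$; see also Xing et al. (2021). The rate $N^{-1/2}$ is optimal for the noise coefficient of an elliptic diffusion (Gobet, 2001). Some drift parameters of degenerate diffusions admit faster polynomial rates (Gloter and Yoshida, 2020; Iguchi et al., 2023).

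Two features of the setting of Cao et al. allow much more: the input noise is measured, and the gain is updated during learning. We choose each gain so that the integrals we cannot compute are multiplied by the current estimation error. Our contributions are as follows. All of them concern exact samples, bounded gains, exploration held constant between samples, and a fixed neighborhood of the true system. The upper bounds use state resets, while the lower bounds hold with or without them.

- We classify the optimal error for almost every fully actuated system with $n$ states and $q$ sources of purely state-dependent noise (Theorem 3). The total observed time is fixed. For $q=1$, write the noise term as $\Gamma x\,dW$.

| System | Optimal error in $P^*$ |
|---|---|
| $n=1$ | $\Theta(\sqrt h)$ |
| $n\ge2$, $q\ge2$ | $h^{\Theta(1)}$ |
| $n=2$, $q=1$, $\Gamma$ has non-real eigenvalues | $\exp(-\Theta(h^{-1}\log h^{-1}))$ |
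| $n\ge2$, $q=1$, all other cases | $\exp(-\exp\Theta(1/h))$ |

- In the last two cases we quantify the value of gain updates. With $k$ rounds of gains, the optimal order in $h$ grows linearly and exponentially in $k$, respectively.
- We attain exponential accuracy for almost every stabilizable system with $n\ge m\ge 2$, where $m$ is the number of inputs, and one state- or control-dependent source (Theorem 1). If every noise matrix has rank one and the noise affects the optimal cost, no learner beats $\sqrt h$ (Theorem 2). This covers the arm model of Cao et al.

Using feedback to measure only the current error is the idea of Schalkwijk and Kailath (1966). Pedram and Tanaka (2020) relate identification to feedback coding and show that, under additive noise and bounded excitation cost, information grows at most linearly with time. Our lower bounds use the Malliavin representation of the score (Gobet, 2001) and the integration by parts of Kusuoka and Stroock (1987).

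Section 2 formulates the problem. Section 3 analyzes the error of one round, and Section 4 bounds the information in one sample. Section 5 proves the theorems, Section 6 gives examples, and Section 7 concludes.

**Notations:** $|\cdot|$ and $\|\cdot\|$ are the Euclidean and Frobenius norms, and $\mathbf e_j$ is a coordinate vector. The total variation distance is $d_{TV}$, and $d_H^2=\int(\sqrt p-\sqrt{p'})^2$ is the squared Hellinger distance. The norm of the Malliavin–Sobolev space $\mathbb D^{1,p}$ is $\|\cdot\|_{1,p}$.

## 2 Problem Formulation

Consider the system of Cao et al. (2024),
$$
dx=(Ax+Bu)\,dt+B\,dw,\qquad dw=\sum_{i=1}^{q_1}F_ix\,dW_i+\sum_{i=1}^{q_2}G_iu\,dW_{q_1+i}. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a standard Brownian motion of dimension $q=q_1+q_2\ge1$. The parameter $\theta=(A,B,(F_i),(G_i))$ is unknown. The cost is $\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$, with known $Q,R\succ0$. Put
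$$
\Pi_P=\sum_iF_i^\top B^\top PBF_i,\qquad \Sigma_P=\sum_iG_i^\top B^\top PBG_i,\qquad A_K=A-BK,
$$
$$
\mathcal L_K(P)=A_K^\top P+PA_K+\Pi_P+K^\top\Sigma_PK.
$$

Suppose the system is mean-square stabilizable. The optimal value matrix $P^*\succ0$ and the stabilizing gain $K^*=(R+\Sigma_{P^*})^{-1}B^\top P^*$ then solve the Riccati equation $\mathcal L_{K^*}(P^*)+Q+K^{*\top}RK^*=0$ (McLane, 1971; Bian et al., 2016).

The derivative of the Riccati map at $P^*$ is $\mathcal L_{K^*}$. By stability it is invertible, and $-\mathcal L_{K^*}^{-1}$ preserves positive definiteness. Hence $P^*$ and $K^*$ depend smoothly on the coefficients of the equation. Replacing $A$ by $A+tI$, or multiplying every $F_i$ and $G_i$ by $\sigma$, gives
$$
\partial_tP^*|_{t=0}=-2\mathcal L_{K^*}^{-1}(P^*)\succ0,\qquad
\partial_\sigma P^*|_{\sigma=1}=-2\mathcal L_{K^*}^{-1}\big(\Pi_{P^*}+K^{*\top}\Sigma_{P^*}K^*\big). \tag{2}
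$$

**Definition 1 (Experiments and learners).** In an *experiment*, the learner chooses an initial state $x_0$, a gain with $\|K\|\le\kappa$, and a vector $e\in\mathbb R^m$. The system runs for time $h$ under $u(t)=-Kx(t)+e$, with fresh noise and $w(0)=0$. The learner observes $x(h)$ and $w(h)$.

A learner performs at most $N=\lfloor T/h\rfloor$ experiments and outputs $\hat P$. Its choices may depend on earlier observations and on a random seed. It is a *$k$-round learner* if the experiments form at most $k$ consecutive batches of predetermined sizes, and the gains in each batch depend only on earlier batches and the seed.

Taking $x_0$ to be the previous final state gives a single trajectory. The observation of $w$ is the assumption of Cao et al. that $d\hat w=e\,dt+dw$ is known.

**Definition 2 (Optimal error).** Let $\mathcal U$ be the closed ball of radius $r_0$ about a stabilizable system $\theta_0$. Then $\mathcal E_k(h)$ is the infimum of all $\varepsilon$ for which some $k$-round learner satisfies
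$$
\mathbb P_\theta\big(\|\hat P-P^*(\theta)\|\le\varepsilon\big)\ge3/4\qquad\text{for all }\theta\in\mathcal U .
$$
We write $\mathcal E=\mathcal E_N$ for the error with no restriction on rounds.

Throughout, $r_0\in(0,1]$ is sufficiently small and $\kappa$ is sufficiently large, depending on $\theta_0$. Both are fixed, and $h$ is then sufficiently small. Positive constants $c,C$ may depend on $\theta_0,r_0,\kappa,T,Q,R$, but not on $h$ or $k$. We address three questions:

- **Q1:** By how much can one round reduce the error?
- **Q2:** How much can one experiment reveal?
- **Q3:** What is the optimal error?

## 3 Computational Error Analysis

To answer **Q1**, we start from the pathwise identity
$$
x(h)-x_0=A_KJ+B\omega,\qquad J=\int_0^hx\,dt,\quad \omega=w(h)+he. \tag{3}
$$
The vector $\omega$ is observed, but $J$ is not.

Set $\gamma=1/30$ and $\tau=h^{1/2-\gamma}$. We write $X=O_*(a)$ if, conditionally on earlier rounds, $\|X\|_{L^p}\le C_pa$ for every $p$. All such bounds below follow from the Burkholder–Davis–Gundy and Gronwall inequalities. By Markov's inequality, they imply $|X|\le h^{-\gamma}a$ except with probability $O(h^2)$.

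Every experiment in this section is repeated 62 times. When $q=1$, except with probability $O(h^2)$, all 62 values of $W(h)$ lie in $[-\tau,\tau]$ and three of them are pairwise at least $h^{1/2+\gamma}$ apart. Indeed, if there is no such triple, then 60 of the values lie within $h^{1/2+\gamma}$ of one of the other two. This has probability $O(h^{60\gamma})$.

A round uses a bounded number of experiments. The *good event* is the event on which all the preceding bounds hold. Over $O(1/h)$ rounds it has probability $1-O(h)$. The learner stops with an arbitrary output if an instruction is undefined or requires a gain larger than $\kappa$.

**Lemma 1 (Drift step).** Suppose that $q_2=0$, or that $(q_1,q_2)=(0,1)$ and $G=G_1$ is invertible at $\theta_0$. Let $\nu$ be a unit vector, let $K$ be a gain, and put $r^\top=\nu^\top A_K$. On the good event, one round with gain $K$ estimates $\nu^\top B$ within $Ch^{14/15}|r|$ and $\nu^\top A$ within $Ch^{2/5}|r|$.

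*Proof.* First use $(x_0,e)=(0,\mathbf e_j)$ for $j\le m$, and keep the repetition with the largest $|\omega|$.

With state noise, $J=O_*(h^2)$ and $\omega=h\mathbf e_j+O_*(h^{3/2})$. With control noise, $J=O_*(h^{3/2})$ and $\omega=W(h)G\mathbf e_j+O_*(h)$, and the retained repetition has $|W(h)|\ge ch^{1/2+\gamma}$.

Collect the vectors $x(h),J,\omega$ as the columns of $\mathbf X,\mathbf J,\Omega$. In both cases $\|\mathbf J\Omega^{-1}\|\le Ch^{1-2\gamma}$. By (3), the row $\hat b^\top=\nu^\top\mathbf X\Omega^{-1}$ differs from $\nu^\top B$ by $r^\top\mathbf J\Omega^{-1}$. This gives the first bound.

Next use $(x_0,e)=(\mathbf e_j,0)$ for $j\le n$. Now $J=h\mathbf e_j+O_*(h^{3/2})$ and $\omega=O_*(h^{1/2})$. Therefore
$$
\hat r_j=h^{-1}\big(\nu^\top(x(h)-x_0)-\hat b^\top\omega\big)
$$
is within $Ch^{1/2-3\gamma}|r|$ of $r_j$. Estimate $\nu^\top A$ by $\hat r^\top+\hat b^\top K$. ∎

The noise matrix is harder, because a sample covariance cannot beat $N^{-1/2}$. For the rest of this section let $q=1$, and let $D$ denote the single noise matrix, $F$ or $G$. With $e=0$ we have $dw=Sx\,dW$, where $S=F$ or $S=-GK$. Put $y=Sx_0$ and $H=SB$. Then
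$$
dw=\Big(y+Hw+SA_K\int_0^tx\,ds\Big)dW .
$$
Define polynomials $p_j$ by $\sum_jp_j(s)z^j=\exp(sz-hz^2/2)$, and let
$$
\phi(y,H,s)=\sum_{j\ge1}p_j(s)H^{j-1}y=ys+\tfrac12Hy\,(s^2-h)+\cdots .
$$
The solution of $d\bar w=(y+H\bar w)\,dW$ with $\bar w(0)=0$ satisfies $\bar w(h)=\phi(y,H,W(h))$. Comparing the two equations gives
$$
w(h)=\phi(y,H,W(h))+O_*\big(h^{3/2}\|SA_K\|\big). \tag{4}
$$
Thus a gain with $SA_K=0$ confines the observation to a curve. The Itô correction in $s^2-h$ makes this curve reveal the length of $y$ as well as its direction.

**Lemma 2 (Three points on the curve).** Let $(y,H)$ and $(y',H')$ lie in a small neighborhood of a pair $(y_0,H_0)$ for which $y_0$ and $H_0y_0$ are linearly independent. Let $s_i,s_i'\in[-\tau,\tau]$ for $i=1,2,3$, with the $s_i$ pairwise at least $h^{1/2+\gamma}$ apart. If $|\phi(y,H,s_i)-\phi(y',H',s_i')|\le\delta\tau^3$ for each $i$, then
$$
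|y-y'|\le Ch^{4/15}\epsilon,\qquad\text{where }\epsilon=\delta+|y-y'|+\|H-H'\|.
$$

*Proof.* For $|s|\le\tau$, the terms of $\phi$ with $j\ge3$ have total derivative $O(\tau^3)$ in $(y,H)$ and $O(\tau^2)$ in $s$. Dropping the index $i$, we get
$$
ys-y's'+\tfrac12(Hy-H'y')(s^2-h)+\tfrac12H'y'(s^2-s'^2)=O\big(\epsilon\tau^3+\tau^2|s-s'|\big). \tag{5}
$$
In particular $y'(s-s')=O(\epsilon\tau+\tau|s-s'|)$. Hence $|s-s'|=O(\epsilon\tau)$, and the right side of (5) is $O(\epsilon\tau^3)$.

Write $y=(1+\eta)y'+v$ with $v\perp y'$. We may assume $|\eta|\le1$. The component of (5) along $y'$ gives $s'=(1+\eta)s+O(\epsilon\tau^2)$, so $s'^2=(1+\eta)^2s^2+O(\epsilon\tau^3)$.

Let $\pi$ be the orthogonal projector onto $y'^\perp$. Put $a=\frac12\pi(Hy-H'y')$ and $b=(\eta+\eta^2/2)\pi H'y'$. Applying $\pi$ to (5) yields
$$
vs+a(s^2-h)-bs^2=O(\epsilon\tau^3).
$$
Substitute $s=\sqrt h\,\xi$ and divide by $h$. The polynomial $-a+h^{-1/2}v\xi+(a-b)\xi^2$ is then $O(\epsilon h^{1/2-3\gamma})$ at three nodes. These nodes have size at most $h^{-\gamma}$ and separation at least $h^\gamma$.

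By Lagrange interpolation, the coefficients are $O(\epsilon h^{1/2-7\gamma})=O(\epsilon h^{4/15})$. The same bound follows for $v$ and $b$. It also holds for $\eta$, because $|\pi H'y'|\ge c$. ∎

**Definition 3 (Closable system).** A system $\theta_0$ with $q=1$ is *closable* if there are finitely many smooth maps $\theta\mapsto(K_j(\theta),x_j(\theta))$ near $\theta_0$ with the following properties. Here $S_j,y_j,H_j$ are the values of $S,y,H$ for the gain $K_j$ and the initial state $x_j$.

(a) $S_jA_{K_j}=0$ for every $\theta$ near $\theta_0$.

(b) At $\theta_0$, the vectors $y_j$ and $H_jy_j$ are linearly independent for each $j$.

(c) At $\theta_0$, for state noise, the $x_j$ span $\mathbb R^n$. For control noise, the $K_jx_j$ span $\mathbb R^m$ and $G$ is invertible.

**Lemma 3.** Let $n\ge m\ge2$ and $q=1$. A system with state noise is closable if $FB$ is invertible and is not a multiple of $I$. For either type of noise, almost every system is closable.

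*Proof.* For state noise take $K_j=(FB)^{-1}FA$, which gives (a). The matrix $F$ is onto, so the vectors $x$ for which $Fx$ is zero or an eigenvector of $FB$ form a finite union of proper subspaces. Choose a basis $(x_j)$ outside this union.

For control noise, almost every $A$ has simple nonzero eigenvalues. Two real eigenvalues, or a conjugate pair, give a rank-two matrix $L\in\mathbb R^{2\times n}$ and an invertible $\Lambda$ with $LA=\Lambda L$. Both can be chosen smoothly in $A$.

For almost every $(B,G)$, the matrix $LB$ has rank two, $G$ is invertible, and $\det[\Lambda^{-1}LBu,\;LBGu]$ is a nonzero polynomial in $u$. Choose a basis $(u_j)$ of $\mathbb R^m$ on which it does not vanish. Define
$$
v_j=\Lambda^{-1}LBu_j,\quad E=(LB)^+\Lambda,\quad E_j=E+\frac{(u_j-Ev_j)v_j^\top}{|v_j|^2},\quad K_j=E_jL,\quad x_j=L^+v_j ,
$$
where $^+$ denotes the pseudoinverse. Then $LBE_j=\Lambda$ and $E_jv_j=u_j$. Hence $LA_{K_j}=0$ and $K_jx_j=u_j$, which give (a) and (c). Finally, $y_j=-GE_jv_j$ and $H_jy_j=GE_j(LBGu_j)$. Since $GE_j$ is injective, (b) follows. ∎

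**Lemma 4 (Noise step).** Let $\theta_0$ be closable. Let $\hat\theta$ be an estimate within $r_0$ of $\theta$, and run the experiments with $x_0=x_j(\hat\theta)$, $K_j=K_j(\hat\theta)$ and $e=0$. Let $\tilde B$ be an estimate within $r_0$ of $B$, possibly obtained in the same round. On the good event, one can compute $\hat D$ with
$$
\|\hat D-D\|\le Ch^{4/15}\delta,\qquad \delta=\max_j\|S_jA_{K_j}\|+\|\tilde B-B\|/\tau .
$$
Here $S_j$ and $A_{K_j}$ are formed from the true system and the gains actually used.

*Proof.* For each candidate $D'$ within $r_0$ of the noise matrix of $\theta_0$, form $(y_j',H_j')$ from $D'$, $\tilde B$ and the experiments used. Let $\hat D$ minimize the largest distance from an observed $w(h)$ to the corresponding arc $\phi(y_j',H_j',[-\tau,\tau])$.

By (4) and the bound $\partial_H\phi=O(\tau^2)$, the candidate $D'=D$ achieves distance at most $C\delta\tau^3$. So does $\hat D$. Apply Lemma 2 to three separated values of $W(h)$ for each $j$. For the minimizer this gives
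$$
|y_j-y_j'|\le Ch^{4/15}\big(\delta+\|\hat D-D\|\big).
$$
By (c), $\|\hat D-D\|\le C\max_j|y_j-y_j'|$. For small $h$, the last term can be absorbed into the left side. ∎

These two steps reduce the error by a power of $h$. To raise the error itself to a power, we let the plant compute the missing integral $J$.

**Lemma 5 (Superlinear drift step).** Let $n=m\ge2$ and $(q_1,q_2)=(1,0)$. Suppose that at $\theta_0$ the matrix $B$ is invertible and $\Gamma=BF$ has simple eigenvalues, which are real if $n=2$. Suppose $\|\hat\theta-\theta\|\le\epsilon$ for a known $0<\epsilon\le h^4$. On the good event, one round estimates $(A,B)$ within $h^{-2}\epsilon^{3/2}$.

*Proof.* The real spectral decomposition of $\hat\Gamma=\hat B\hat F$ splits $\mathbb R^n$ into invariant lines and planes, all of dimension less than $n$. Choose a basis $V=[v_1,\dots,v_n]$ of unit vectors with $\|V^{-1}\|\le C$, such that each $v_j$ lies in one of these subspaces, denoted $\mathcal V_j$.

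Fix a unit vector $\nu$. Since $\dim\mathcal V_j<n$, there is a matrix $Z_j$ such that $\nu^\top Z_j=0$ and $Z_j^\top Z_j$ is the orthogonal projector onto $\mathcal V_j$. Put $\eta=\sqrt\epsilon$ and
$$
K_j=\hat B^{-1}(\hat A-\eta Z_j).
$$
With this gain, run the two experiments $(x_0,e)=(v_j,0)$ and $(x_0,e)=(0,\hat B^{-1}v_j)$.

In both experiments, the solution of $d\bar x=\hat Be\,dt+\hat\Gamma\bar x\,dW$ started at $x_0$ stays in $\mathcal V_j$. Its coefficients differ from the true ones by $O(\eta)$. Thus $(I-Z_j^\top Z_j)J=O_*(\eta)$.

By (3), the observed residual $\varrho=x(h)-x_0-\hat B\omega$ equals
$$
\varrho=\eta Z_jJ+(A-\hat A)J+(B-\hat B)(\omega-K_jJ).
$$
It follows that the observable vector $\hat J=\eta^{-1}Z_j^\top\varrho$ satisfies $\hat J=J+O_*(\eta)$. Multiplying the residual by $\nu^\top$ instead gives
$$
\nu^\top\varrho=\nu^\top[A-\hat A,\;B-\hat B]\begin{bmatrix}\hat J\\ \omega-K_j\hat J\end{bmatrix}+O_*(\epsilon^{3/2}). \tag{6}
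$$
Since $\eta\le h^2$, the $2n$ regressors in (6) form the matrix
$$
\begin{bmatrix}hV+O_*(h^{3/2})&O_*(h^2)\\ O_*(h^{1/2})&h\hat B^{-1}V+O_*(h^{3/2})\end{bmatrix}.
$$
On the good event, the Schur complement of the lower right block is $hV+O(h^{3/2-2\gamma})$. The inverse of the whole matrix therefore has norm $O(h^{-3/2-\gamma})$. Carrying out these experiments and solving (6) for $\nu=\mathbf e_1,\dots,\mathbf e_n$ gives error $O(h^{-3/2-2\gamma}\epsilon^{3/2})$. ∎

## 4 Information Analysis

To answer **Q2**, we need bounds that remain valid when the learner makes the diffusion nearly degenerate. After adjoining the exploration input to the state, an experiment is a linear Stratonovich equation $dz=M_0z\,dt+\sum_{i=1}^qM_iz\circ dW_i$. Thus $z(h)$ has the law of $g_1z(0)$, where
$$
dg_s=X_0g_s\,ds+\sum_iX_ig_s\circ dW_i,\qquad g_0=I,\quad X_0=hM_0,\quad X_i=\sqrt h\,M_i .
$$
If a dot denotes differentiation in a parameter, variation of constants gives
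$$
g_1^{-1}\dot g_1=\int_0^1g_s^{-1}\dot X_0g_s\,ds+\sum_i\int_0^1g_s^{-1}\dot X_ig_s\circ dW_i. \tag{7}
$$

Define *brackets* by $Y_i=X_i$ for $1\le i\le q$, and $Y_{\alpha j}=[Y_\alpha,X_j]$ for $0\le j\le q$. Let $\mathcal A$ be the set of these words $\alpha$ of length at most $\ell$. For $c\in\mathbb R^{\mathcal A}$, put $\iota(c)=\sum_\alpha c_\alpha Y_\alpha$.

The next lemma is a linear version of the integration by parts of Kusuoka and Stroock (1987) and Kusuoka (2003). We follow their argument to verify that the constants are uniform.

**Lemma 6 (Integration by parts).** Fix the dimensions, a bound on the $\|X_j\|$, and a sufficiently large $\ell$. There is a matrix process $\Psi$, solving a linear equation with uniformly bounded coefficients, such that $g_s^{-1}\iota(c)g_s=\iota(\Psi_sc)$. Moreover, for every $z$, every $f\in C_b^1$ and every random vector $\Phi\in\mathbb D^{1,4}$,
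$$
\big|\mathbb E[\nabla f(g_1z)^\top g_1\iota(\Phi)z]\big|\le C\|\Phi\|_{1,4}\,\|f(g_1z)\|_{L^2},
$$
where $C$ depends only on the fixed quantities.

*Proof.* The entries of the brackets are polynomials in the entries of the $X_j$. By Hilbert's basis theorem, for large $\ell$ every bracket of length $\ell+1$ is a combination of the $Y_\alpha$, $\alpha\in\mathcal A$, with polynomial coefficients.

Hence there are bounded matrices $\mathsf T_j$ with $\iota(\mathsf T_jc)=[\iota(c),X_j]$, and with $\mathsf T_j\mathbf e_\alpha=\mathbf e_{\alpha j}$ whenever $\alpha$ has length less than $\ell$. Let
$$
d\Psi=\Psi\mathsf T_0\,ds+\sum_{i=1}^q\Psi\mathsf T_i\circ dW_i,\qquad\Psi_0=I.
$$
The maps $c\mapsto g_s^{-1}\iota(c)g_s$ and $\iota\Psi_s$ solve the same linear equation with the same initial value. This proves the first claim.

Put $\mathcal M=\sum_{i=1}^q\int_0^1\Psi_s\mathbf e_i(\Psi_s\mathbf e_i)^\top ds$. We use Norris's lemma (Norris, 1986; Hairer, 2011) in the following form. Let $dZ=a\,ds+b^\top dW$ on $[0,1]$, where $a,b$ are adapted and their $1/3$-Hölder norms have moments of all orders. For a universal $\beta_0>0$ and every $p$,
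$$
\mathbb P\big(\|Z\|_\infty\le\varepsilon,\ \|a\|_\infty+\|b\|_\infty>\varepsilon^{\beta_0}\big)\le C_p\varepsilon^p,
$$
with constants depending only on the moment bounds.

For a unit vector $\xi$, let $f_c(s)=\xi^\top\Psi_sc$. Then
$$
df_c=f_{(\mathsf T_0+\frac12\sum_i\mathsf T_i^2)c}\,ds+\sum_if_{\mathsf T_ic}\,dW_i .
$$
Consider the event $\xi^\top\mathcal M\xi\le\varepsilon$. Call a process *small* if, on this event, its supremum is at most a fixed positive power of $\varepsilon$, outside a set of probability $O(\varepsilon^p)$ for every $p$.

Interpolation between the $L^2$ and Hölder norms shows that each $f_{\mathbf e_i}$ is small. If $f_c$ is small, Norris's lemma shows that its drift and each $f_{\mathsf T_ic}$ are small. A second application shows that each $f_{\mathsf T_i^2c}$ is small, and hence so is $f_{\mathsf T_0c}$. By induction, every $f_{\mathbf e_\alpha}$ is small.

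But $\sum_\alpha f_{\mathbf e_\alpha}(0)^2=1$. Hence $\sup_\xi\mathbb P(\xi^\top\mathcal M\xi\le\varepsilon)\le C_p\varepsilon^p$ for every $p$. Since $\mathcal M$ has bounded moments, a net argument gives bounded moments of all orders for $\mathcal M^{-1}$ (Nualart, 2006, Lemma 2.3.1).

The Malliavin derivative of $g_1$ in coordinate $i$ at time $s$ is $g_1g_s^{-1}X_ig_s=g_1\iota(\Psi_s\mathbf e_i)$. Its pairing with $\chi_i(s)=(\Psi_s\mathbf e_i)^\top\mathcal M^{-1}\Phi$ is $g_1\iota(\Phi)$. By duality, the expectation in the lemma equals that of $f(g_1z)$ times the Skorokhod integral of $\chi$. This integral has $L^2$ norm at most $C\|\chi\|_{1,2}\le C\|\Phi\|_{1,4}$. ∎

We call $\Gamma$ *nonresonant* if its eigenvalues make the numbers $\lambda_i$, $-\lambda_i$ and $\lambda_i-\lambda_j$ ($i\ne j$) pairwise distinct. These numbers are then nonzero. Let $a_{ij}$ be the entries of $A_K$ in a fixed complex eigenbasis of $\Gamma$, and put
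$$
\rho(A_K)=\min\Big\{1,\ \sigma_{\min}(A_K),\ \min_{i\ne j}|a_{ij}|\Big\}.
$$

**Lemma 7 (Information about the drift).** Let $n=m\ge2$ and $(q_1,q_2)=(1,0)$. Fix an invertible $B$ and an $F$ for which $\Gamma=BF$ is nonresonant. Let $\mu=1$ if $n=2$ and the eigenvalues of $\Gamma$ are non-real, and let $\mu=2$ otherwise.

There are constants $a\ge1$ and $c>0$ with the following property. For any experiment and any $A$ in a fixed bounded set, suppose $\rho=\rho(A_K)>0$ and $\|A'-A\|\le c\rho$. Then the laws of the observation under $A$ and $A'$ satisfy
$$
d_{TV}\le h^{-a}\rho^{-\mu}\|A'-A\|.
$$

*Proof.* Take $z=(x,v,b)$, where $b=Be$ and $v=x-x_0-Bw-tb$. The observation is a function of $z(h)$ that does not involve $A$. We have $z(0)=z_0=(x_0,0,b)$ and
$$
M_1z=(\Gamma x,0,0),\qquad M_0z=\big((A_K-\Gamma^2/2)x+b,\;A_Kx,\;0\big).
$$
Express all three components in the eigenbasis. For $i\ne j$, define
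$$
U_{ij}z=(x_j\mathbf e_i,0,0),\qquad U_j'z=(0,x_jA_K\mathbf e_j,0),\qquad U_j''z=(b_j\mathbf e_j,0,0).
$$
Then $M_0$ is the sum of the matrices $a_{ij}U_{ij}$, $U_j'$, $U_j''$ and a matrix commuting with $M_1$. The map $\operatorname{ad}M_1=[M_1,\cdot\,]$ multiplies these matrices by $\lambda_i-\lambda_j$, $-\lambda_j$, $\lambda_j$ and $0$, respectively.

By nonresonance and Lagrange interpolation, each of $a_{ij}U_{ij},U_j',U_j''$ has the form $p(\operatorname{ad}M_1)M_0$. Here $p(0)=0$, and $p$ depends only on $\Gamma$. Each is therefore a combination of boundedly many brackets $Y_\alpha$ with coefficients at most $h^{-C}$. By the Jacobi identity, the same holds for their commutators of bounded length.

*Claim.* Every vector $(\xi,\zeta,0)$ of norm at most $|z_0|$ equals $\iota(c)z_0$ for some $c$ with $|c|\le h^{-C}\rho^{-\mu}$.

Suppose first that $|x_0|\ge|b|$. Let $x_j$ be the coordinate of $x_0$ of largest modulus. For $i\ne j$,
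$$
U_{ij}z_0=x_j(\mathbf e_i,0,0),\qquad [U_i',U_{ij}]z_0=x_j(0,A_K\mathbf e_i,0),\qquad U_j'z_0=x_j(0,A_K\mathbf e_j,0).
$$
The remaining vector $x_j(\mathbf e_j,0,0)$ is a bounded combination of the $U_{ij}z_0$ and $M_1z_0=\sum_i\lambda_ix_i(\mathbf e_i,0,0)$.

If $|b|>|x_0|$, let $b_j$ be the coordinate of $b$ of largest modulus. The matrices $U_j''$ and $[U_{ij},U_j'']$ send $z_0$ to the vectors $b_j(\mathbf e_i,0,0)$, $i=1,\dots,n$. Taking commutators with the corresponding $U_i'$ produces the vectors $b_j(0,A_K\mathbf e_i,0)$.

In both cases we divide by at most one $a_{ij}$ in each term, and then invert $A_K$. This proves the claim with $\rho^{-2}$. If $n=2$ and the eigenvectors are conjugate, the two coordinates of a real vector have the same modulus. The vectors $U_j'z_0$, or $[U_j',U_j'']z_0$, for $j=1,2$ then supply the second component without using any $U_{ij}$. This proves the claim with $\rho^{-1}$. Taking real parts makes the coefficients real.

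Now differentiate in a unit direction of $A$. By (7), the vector $g_1^{-1}\dot g_1z_0$ has zero third component and $\mathbb D^{1,4}$ norm at most $C|z_0|$. Applying the claim to a basis, we can write it as $\iota(\Phi)z_0$ with $\|\Phi\|_{1,4}\le h^{-C}\rho^{-\mu}$.

Lemma 6 bounds the derivative of $\mathbb Ef(z(h))$ by $h^{-C}\rho^{-\mu}\|f\|_\infty$. Since $\rho$ is Lipschitz, it stays above half its initial value on the segment from $A$ to $A'$. Integrate along that segment and take the supremum over $|f|\le1$. ∎

For the noise level, take $z=(x,w,e)$. The matrices $M_i$, $i\ge1$, now send $z$ to $(BF_ix,F_ix,0)$ or to $(BG_iu,G_iu,0)$, where $u=e-Kx$. Let $\theta^\sigma$ be $\theta_0$ with all noise matrices multiplied by $\sigma$.

**Lemma 8 (Information about the noise level).** Let $\beta\ge1$. Suppose that, for every experiment and every $\sigma$ in a fixed neighborhood of $1$, the system $\theta^\sigma$ has $\sum_{i\ge1}X_i^2=\iota(c)$ for some $|c|\le\beta$. If $\Pi_{P^*}+K^{*\top}\Sigma_{P^*}K^*\ne0$ at $\theta_0$, then $\mathcal E(h)\ge c_0/(\beta\sqrt N)$, with $c_0>0$ independent of $h$, $T$ and $\beta$.

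*Proof.* We have $\sigma\dot X_i=X_i$ for $i\ge1$, and $\sigma\dot X_0=-\sum_iX_i^2$. By (7) and Lemma 6,
$$
g_1^{-1}\dot g_1=\sigma^{-1}\iota\Big(\sum_i\int_0^1\Psi_s\mathbf e_i\circ dW_i-\int_0^1\Psi_sc\,ds\Big).
$$
Consequently $|\partial_\sigma\mathbb E_\sigma f|\le C\beta(\mathbb E_\sigma f^2)^{1/2}$.

We use the dual form of the Hellinger distance, as in Liero et al. (2018). Pointwise maximization and smooth approximation give
$$
d_H^2(\mathbb P_1,\mathbb P_{1+\delta})=\sup_f\Big\{\mathbb E_{1+\delta}\frac f{1+f}-\mathbb E_1f\Big\},
$$
where $f\in C_b^1$ and $\inf f>-1$. For $f_s=f/(1+sf)$ we have $\partial_sf_s=-f_s^2$. Therefore
$$
\frac d{ds}\mathbb E_{1+s\delta}f_s\le C\beta\delta\,(\mathbb E_{1+s\delta}f_s^2)^{1/2}-\mathbb E_{1+s\delta}f_s^2\le C'\beta^2\delta^2 .
$$
Thus each experiment has $d_H^2\le C\beta^2\delta^2$, whatever the learner chooses.

The Hellinger affinity of the whole record is at least the product of the worst conditional affinities. The two records therefore satisfy $d_{TV}\le C\beta\delta\sqrt N$. Choose $\delta=c_1/(\beta\sqrt N)$ with $c_1$ small, so that $\theta^{1+\delta}\in\mathcal U$ and $d_{TV}\le1/4$. By (2), the two Riccati solutions differ by at least a constant times $\delta$. No learner can have error below half this difference with probability $3/4$ under both systems. ∎

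## 5 Convergence Analysis

We now answer **Q3**.

**Theorem 1 (Exponential accuracy).** Let $\theta_0$ be stabilizable and closable. This includes almost every stabilizable system with $n\ge m\ge2$ and one noise source of either type. For $1\le k\le cN$, a $k$-round learner estimates $\theta$, $P^*$ and $K^*$ within $Ch^{k/4}$ with probability $1-O(h)$, uniformly on $\mathcal U$. In particular,
$$
\mathcal E(h)\le\exp(-c\,h^{-1}\log h^{-1}).
$$

*Proof.* Closability implies $B\ne0$. Fix a basis of unit vectors $\nu$ with $\nu^\top B\ne0$ at $\theta_0$, and start from $\hat\theta=\theta_0$. Suppose the current error is $\epsilon$. For each $\nu$, apply Lemma 1 with
$$
K=\frac{\hat B^\top\nu\,\nu^\top\hat A}{|\hat B^\top\nu|^2}.
$$
This gain satisfies $\nu^\top(\hat A-\hat BK)=0$, so $|r|\le C\epsilon$. The new errors in $A$ and $B$ are at most $Ch^{2/5}\epsilon$ and $Ch^{14/15}\epsilon$.

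In the same round, run the experiments of Lemma 4, and let $\tilde B$ be the new estimate of $B$. Property (a) gives $\|S_jA_{K_j}\|\le C\epsilon$, so $\delta\le C\epsilon$. The total new error is at most $Ch^{4/15}\epsilon\le h^{1/4}\epsilon$.

All gains stay bounded, and each round uses a bounded number of experiments. After $k$ rounds the error in $\theta$ is at most $h^{k/4}$. The learner outputs $P^*(\hat\theta)$ and $K^*(\hat\theta)$. ∎

**Theorem 2 (Rank-one barrier).** Let $\theta_0$ be stabilizable. Suppose every $F_i$ and $G_i$ has rank at most one and $\Pi_{P^*}+K^{*\top}\Sigma_{P^*}K^*\ne0$. Then $\mathcal E(h)\ge c\sqrt{h/T}$, with $c$ independent of $T$.

*Proof.* Each $X_i$ with $i\ge1$ has rank at most one, so $X_i^2=(\operatorname{tr}X_i)X_i$. Apply Lemma 8 with a constant $\beta$. ∎

**Definition 4 (Regular system).** A system with $n=m$ and $q_2=0$ is *regular* if $B$ is invertible and one of the following holds:

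- $n=1$, and some $F_i$ is nonzero;
- $n\ge2$, $q\ge2$, and the $F_iB$ generate $\mathbb R^{n\times n}$ as a Lie algebra;
- $n\ge2$, $q=1$, and $\Gamma=BF_1$ is nonresonant.

Regular systems are stabilizable, since $A_K$ can be any negative multiple of $I$.

Almost every system with $n=m$ and $q_2=0$ is regular, because each condition fails only on a proper algebraic set. For the Lie algebra condition, take $F_1B=\operatorname{diag}(2,4,\dots,2^n)$ and let $F_2B$ have no zero entry. Polynomials in $\operatorname{ad}(F_1B)$ applied to $F_2B$ isolate the off-diagonal matrix units. These generate the traceless matrices, and $F_1B$ has nonzero trace. For nonresonance, take rationally independent real eigenvalues.

**Theorem 3 (The four regimes).** Let $\theta_0$ be regular. The following hold for all small $h$ and all $1\le k\le N$.

1. If $n=1$, then $c\sqrt h\le\mathcal E(h)\le C\sqrt h$.
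2. If $n\ge2$ and $q\ge2$, then $h^C\le\mathcal E(h)\le C\sqrt h$.
3. If $n=2$, $q=1$ and $\Gamma$ has non-real eigenvalues, then $h^{Ck}\le\mathcal E_k(h)\le h^{ck}$.
4. In all other cases, $h^{C2^k}\le\mathcal E_k(h)\le h^{c(1+c)^k}$.

Taking $k=N$ in parts 3 and 4 gives the last two rows of the table in Section 1.

*Proof.* **Upper bounds in parts 1 and 2.** Two rounds of the drift step, with the gains used in Theorem 1, estimate $(A,B)$ within $Ch^{4/5}$.

Divide the remaining experiments evenly among the initial states $\mathbf e_i+\mathbf e_j$, $i\le j$, with $K=0$ and $e=0$. The matrix $w(h)w(h)^\top/h$ has mean $\sum_lF_lx_0x_0^\top F_l^\top+O(h)$ and bounded variance. Averaging estimates the quadratic map $x\mapsto\sum_lF_lxx^\top F_l^\top$ within $C\sqrt h$ with probability at least $0.9$. The Riccati equation depends on the noise only through this map. Its local solution is a smooth function of the map and of $(A,B)$.

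**Lower bounds in parts 1 and 2.** Part 1 follows from Theorem 2. For part 2, define
$$
M(H)z=(BHB^{-1}x,\;HB^{-1}x,\;0).
$$
This map is linear in $H$ and satisfies $M(H)M(H')=M(HH')$. Also $M_i=M(F_iB)$. By regularity, $\sum_iM_i^2$ is therefore a fixed combination of brackets of $M_1,\dots,M_q$, independent of the experiment. After rescaling, Lemma 8 applies with $\beta=h^{-C}$.

**Upper bounds in parts 3 and 4.** The matrix $FB$ is similar to $\Gamma$, so the system is closable by Lemma 3. The sample budget permits $k'=\min\{k,\lfloor c_1N\rfloor\}\ge ck$ rounds, for a constant $c_1>0$. Theorem 1 then proves part 3, and also part 4 when $k\le48$.

In part 4, perform 48 rounds as in Theorem 1 to reach an error bound $\epsilon=h^{12}$. Then alternate Lemma 5 and Lemma 4. The first gives $(A,B)$ within $h^{-2}\epsilon^{3/2}$. Since $n=m$, the gain for the second is
$$
(\hat F\hat B)^{-1}\hat F\hat A=\hat B^{-1}\hat A,
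$$
which does not depend on $\hat F$. With the new estimates of $A$ and $B$, Lemma 4 therefore has $\delta\le C\tau^{-1}h^{-2}\epsilon^{3/2}$.

After both rounds the total error is at most $h^{-3}\epsilon^{3/2}\le\epsilon^{5/4}$. Thus $48+2j$ rounds give error at most $h^{12(5/4)^j}$ in $\theta$. Using $k'$ rounds proves the upper bound.

**Lower bounds in parts 3 and 4.** Keep $B$ and $F$ fixed. Draw $A$ uniformly from a coordinate cube of small fixed side $s_0\le1$, chosen so that the resulting systems lie in $\mathcal U$. By (2), we may assume that one partial derivative of $\operatorname{tr}P^*$ is bounded away from zero on this cube.

We first record an elementary bound. If $A$ is uniform on a coordinate cube of side $s\le1$, then for every fixed $K$ and $0<t<1$,
$$
\mathbb P\big(\rho(A_K)<ts\big)\le Ct. \tag{8}
$$
Indeed, each $a_{ij}$ is an affine function of $A$ with a fixed nonzero linear part. Also, $\sqrt n\,\sigma_{\min}(A_K)$ is at least the smallest distance from a column to the span of the other columns. Conditioning on the other columns reduces (8) to the volume of a slab in a cube.

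Take $a$ and $\mu$ from Lemma 7. Let $s_j$ be the largest number such that
$$
s_j\le h^{a+2}(h^2s_{j-1})^\mu\quad\text{and}\quad s_{j-1}/s_j\in\mathbb N .
$$
It is at least half of the displayed bound. Hence $s_k\ge h^{Ck}$ if $\mu=1$, and $s_k\ge h^{C2^k}$ if $\mu=2$.

Partition the cube into nested grids with sides $s_1,s_2,\dots$. Let $A^{(j)}$ be the center of the level-$j$ cell containing $A$. Given a $k$-round learner, define an auxiliary run in which round $j$ is generated by $A^{(j)}$ instead of $A$.

In the auxiliary run, the data before round $j$ depend on $A$ only through its level-$(j-1)$ cell. Given that cell, these data and the seed, $A$ is uniform on the cell and the gains of round $j$ are fixed. By (8), each such gain satisfies $\rho(A_K)\ge h^2s_{j-1}$ except with probability $Ch^2$. When it does, Lemma 7 shows that the observation laws under $A$ and $A^{(j)}$ differ by at most
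$$
Ch^{-a}(h^2s_{j-1})^{-\mu}s_j\le Ch^2
$$
in total variation. This holds for every choice of $x_0$ and $e$.

Couple the true and auxiliary runs with the same $A$ and seed, using a maximal coupling at each experiment while their records agree. Each experiment causes the first disagreement with probability at most $Ch^2$. The two records therefore agree with probability $1-O(Nh^2)=1-O(h)$.

At the end of the auxiliary run, given the record, the seed and the level-$k$ cell, $A$ is uniform on that cell. The bound on the partial derivative gives
$$
\mathbb P\big(\|\hat P-P^*\|\le hs_k\big)\le Ch
$$
in the auxiliary run. By the coupling, the same holds in the true run with a larger constant. Some fixed $A$ therefore has success probability $O(h)$, and $\mathcal E_k(h)\ge hs_k$. ∎

**Remark.** In parts 3 and 4, a fixed number of gain updates allows only a finite order in $h$. This remains true with arbitrary quadrature and with fully adaptive initial states and exploration inputs. The number of rounds needed to reach order $p$ is $\Theta(p)$ in part 3 and $\Theta(\log p)$ in part 4, as $p\to\infty$.

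## 6 Examples

Three of the regimes already occur for $n=m=2$ and $B=I$, with any $A$:

- With the single source $F_1=\operatorname{diag}(1,3)$, the optimal error is $\exp(-\exp\Theta(1/h))$.
- With the single source $F_1=\begin{bmatrix}1&-1\\1&1\end{bmatrix}$, whose eigenvalues are $1\pm i$, it is $\exp(-\Theta(h^{-1}\log h^{-1}))$.
- Adding $F_2=\begin{bmatrix}1&1\\1&1\end{bmatrix}$ to the first example makes it polynomial in $h$.

The arm model in Section 5 of Cao et al. (2024) has
$$
G_1=\begin{bmatrix}c_1&0\\c_2&0\end{bmatrix},\qquad G_2=\begin{bmatrix}0&c_2\\0&c_1\end{bmatrix}.
$$
Both have rank one when $(c_1,c_2)\ne0$. The matrix $B$ has full column rank, so for $Q\succ0$ the gain $K^*$ has full row rank and $K^{*\top}\Sigma_{P^*}K^*\ne0$. Theorem 2 gives $\mathcal E(h)\ge c\sqrt{h/T}$.

On this model, every learner of Definition 1 needs $\Omega(h^{-2})$ samples to reach error $O(h)$. This is consistent with the bound of Cao et al., whose exact expectations correspond to unlimited data.

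## 7 Conclusion and Discussion

The effect of the sampling period depends on the geometry of the noise and on how often the gain is retuned. For almost every fully actuated system with purely state-dependent noise, we located the optimal error in one of four regimes, ranging from $\sqrt h$ to a doubly exponentially small quantity.

The fast rates are information-theoretic statements about exact measurements. Our learners also use resets and bounded probing gains that need not be stabilizing. We have not proved these upper bounds for a single trajectory or with sensor noise.

The constants in the exponents of Theorem 3 are not matched, and its second part does not identify the optimal power of $h$. For underactuated systems and for control-dependent noise, we have no lower bound matching Theorem 1.

## References

- T. Bian, Y. Jiang and Z.-P. Jiang. Adaptive dynamic programming for stochastic systems with state and control dependent noise. *IEEE Trans. Automat. Control* 61(12), 2016.
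- W. Cao, A. Capone, S. Hirche and W. Pan. Analyzing the impact of computation in adaptive dynamic programming for stochastic LQR problem. arXiv:2402.09575, 2024.
- W. Cao and W. Pan. Impact of computation in integral reinforcement learning for continuous-time control. *ICLR*, 2024.
- P. Coppens and P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062, 2022.
- A. Gloter and N. Yoshida. Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164, 2020.
- E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7, 2001.
- M. Hairer. On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.* 135, 2011.
- Y. Iguchi, A. Beskos and M. Graham. Parameter inference for degenerate diffusion processes. arXiv:2307.16485, 2023.
- S. Kusuoka. Malliavin calculus revisited. *J. Math. Sci. Univ. Tokyo* 10, 2003.
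- S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part III. *J. Fac. Sci. Univ. Tokyo Sect. IA* 34, 1987.
- M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.
- P. McLane. Optimal stochastic control of linear systems with state- and control-dependent disturbances. *IEEE Trans. Automat. Control* 16(6), 1971.
- J. Norris. Simplified Malliavin calculus. *Séminaire de Probabilités XX*, 1986.
- D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- A. R. Pedram and T. Tanaka. Closed-loop parameter identification of linear dynamical systems through the lens of feedback channel coding theory. arXiv:2003.12548, 2020.
- J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, Part I. *IEEE Trans. Inform. Theory* 12(2), 1966.
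- Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. arXiv:2106.16078, 2021.
- C. Yao and Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.
- Y. Zhu, Y. P. Zhang and H. Zhang. Optimal-PhiBE: a PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208, 2025.
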